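\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\mv}{\boldsymbol{\mu}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\pmin}{p_{\min}}
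\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Meta-learning for mixed linear regression\\ from one covariance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression tasks that are too small to be learned separately can be learned together when they come from a mixture of $k$ linear models. Kong, Somani, Song, Kakade and Oh (2020) showed that many tiny tasks suffice, if they are accompanied by a few tasks with about $\sqrt{k}$ examples each. We give a short proof of their main theorem, for their algorithm and their sub-Gaussian model. All three stages of the algorithm are reduced to the textbook bound on a sample covariance matrix. The proof needs no matrix Bernstein inequality, no Wedin theorem, no median of estimates and no theory of random-design regression. It also gives more. For separation $\Delta$, the number of examples needed per classified task falls from order $\Delta^{-4}$ to order $\Delta^{-2}$, and the dependence on $\Delta$ improves in the other two stages as well.
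\end{abstract}

\section{Introduction}

Data often arrive as a large collection of related tasks with a handful of labelled examples each. The basic theoretical model for pooling them is a mixture of $k$ linear regressions in $\R^d$, in which the examples of a task share one hidden component. \citet{KSSKO} proved that this model can be learned efficiently even when every task has far fewer than $k$ examples.

\begin{corollary}[Special case of Theorem~\ref{thm:main}, informal]
Let the components have weights of order $1/k$ and constant separation. Up to logarithmic factors, $dk^2$ examples in tasks of constant size and $k^2$ examples in tasks of size $\sqrt{k}$ suffice to estimate all parameters to any constant accuracy.
\end{corollary}

Their algorithm estimates a subspace, clusters the larger tasks, and classifies the smaller ones. The original analysis develops separate machinery for each stage, through eleven auxiliary statements. How much of this is needed?

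We keep the algorithm and its division into stages, and analyze every stage with one elementary fact: $O(D/\eta^2)$ sub-Gaussian samples determine all second moments in $D$ dimensions to accuracy $\eta$. Three observations make this possible.
\begin{itemize}
\item The matrix used for subspace estimation is an average of ordinary sample cross-covariance matrices.
\item The clustering statistic is linear in one half of the data once the other half is fixed.
\item The likelihood score equals the logarithm of the mean squared residual plus a constant and a nonnegative term. For the correct component, that term is of second order.
\end{itemize}
The resulting proof is in Appendix~\ref{app:proof}. It uses no result of \citet{KSSKO}. Its external inputs are four classical scalar tail bounds and the size of a net of the sphere, all stated in Appendix~\ref{app:facts}. Section~\ref{sec:related} compares it with earlier analyses and credits the ideas it borrows.

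\section{Problem formulation and notations}

Let $2\le k\le d$. Each task $i$ independently draws a hidden component $z_i\in[k]$, with $\P[z_i=\ell]=p_\ell$. Its examples are
\[
y_{i,j}=\beta_i^\top\x_{i,j}+s_{z_i}\xi_{i,j},\qquad \beta_i:=\w_{z_i}\in\R^d .
\]
Given the components, all the $\x_{i,j}$ and $\xi_{i,j}$ are independent. They satisfy $\E[\x\x^\top]=\I$, $\E\xi=0$ and $\E\xi^2=1$, and have sub-Gaussian norm at most $K$, where $K\ge1$. Thus $s_\ell^2$ is the noise variance, as in the proofs of \citet{KSSKO}. We adopt their scaling $\|\w_\ell\|^2+s_\ell^2\le1$ and set
\[
\pmin:=\min_\ell p_\ell>0,\qquad
\Delta:=\min_{h\ne\ell}\|\w_h-\w_\ell\|\in(0,2],\qquad
\M:=\sum_{\ell}p_\ell\w_\ell\w_\ell^\top .
\]
The smallest nonzero eigenvalue of $\M$ is $\lmin$.

\paragraph{Notations.}
Unmarked norms are Euclidean for vectors and spectral for matrices. Positive constants $c,C$ depend only on $K$ and may change between occurrences. In a hypothesis, $C$ is sufficiently large.

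A \emph{form} is a linear function $f=\vv^\top\x+\sigma\xi$ of one example, and we abbreviate $x_{\vv}:=\vv^\top\x$. Forms inherit an inner product $\ip{f,g}$ and a norm $\|f\|$ from their coefficient vectors. For nonrandom forms, $\ip{f,g}=\E[fg]$ and $\|f\|_{\psi_2}\le\sqrt2K\|f\|$. Within component $\ell$, the label is itself a form:
\[
y=x_{\w_\ell}+s_\ell\xi,\qquad \|y\|\le1,\qquad \ip{y,x_{\vv}}=\w_\ell^\top\vv .
\]
For a set $S$ of examples from one component, let $\ip{f,g}_S$ be the average of $fg$ over $S$, and let $\|f\|_S^2:=\ip{f,f}_S$. We call $S$ \emph{$\eta$-accurate} on a linear space $V$ of forms if
\[
|\ip{f,g}_S-\ip{f,g}|\le\eta\,\|f\|\,\|g\|\qquad\text{for all } f,g\in V .
\]

\section{Algorithm}

The algorithm of \citet{KSSKO} has three stages, specified in Section~\ref{sec:details}.
\begin{enumerate}
\item \emph{Subspace estimation.} From light (small) tasks, find a $k$-dimensional subspace that nearly contains every $\w_\ell$.
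\item \emph{Clustering.} Group the heavy (larger) tasks by their estimated distances in this subspace, and fit a rough model to each group.
\item \emph{Classification.} Assign new light tasks to the rough models by likelihood, and refit by least squares.
\end{enumerate}

\subsection{Intuitions behind the analysis}

Our tool is the following standard lemma, whose short proof is in Appendix~\ref{app:facts}.

\begin{lemma}[Covariance bound]\label{lem:cov}
Let $\eta,\delta\in(0,1)$, $D\ge1$ and $N\ge C\eta^{-2}(D+\log(1/\delta))$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $(\av_j,\bv_j)$, $j\in[N]$, are independent pairs of vectors in $\R^D$ with sub-Gaussian norms at most $B$, then
$\big\|\frac1N\sum_j(\av_j\bv_j^\top-\E[\av_j\bv_j^\top])\big\|\le\eta B^2$.
\item[(b)] A set of $N$ independent examples from one component is $\eta$-accurate on a fixed space of forms of dimension at most $D$.
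\end{enumerate}
\end{lemma}

Up to logarithms, each sample size in the theorem is the ratio $D/\eta^2$ for one application of this lemma.

\begin{center}
\begin{tabular}{llll}
\toprule
Purpose & $D$ & Order of $\eta$ & Examples available\\
\midrule
Subspace & $d$ & $\max\{\pmin\Delta^2,\lmin\Delta\}$ & $n_{L1}t_{L1}$\\
Distances & $2$ & $\Delta k^{-1/4}$ & $t_H$\\
Rough models & $k+1$ & $\Delta$ & $\pmin n_Ht_H$\\
Classification & $2$ & $\Delta$ & $t_{L2}$\\
Least squares & $d+1$ & $\eps$ & $\pmin n_{L2}t_{L2}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Main results}

\begin{asmp}\label{asmp}
There are three independent datasets $\Dcal_{L1},\Dcal_H,\Dcal_{L2}$, containing $n_{L1},n_H,n_{L2}$ tasks. Their tasks have at least $t_{L1},t_H,t_{L2}$ examples respectively, and exactly that many are used. We assume $t_{L1},t_{L2}\le d$.
\end{asmp}

The original assumption, $t_{L1},t_{L2}<k$ and $t_H<d$, is stronger.

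\begin{thm}[Meta-learning]\label{thm:main}
There is a constant $C_0=C_0(K)$ with the following property. Let $\eps,\delta\in(0,1)$, let Assumption~\ref{asmp} hold, and suppose that
\begin{align*}
n_{L1}&\ge \frac{C_0\,d}{t_{L1}}\min\Big\{\frac1{\Delta^{4}\pmin^{2}},\frac1{\Delta^{2}\lmin^{2}}\Big\}\log^3\frac{d}{\pmin\Delta\delta},
& t_{L1}&\ge2,\\
n_H&\ge \frac{C_0\log(k/\delta)}{\pmin}\Big(\frac{k}{t_H\Delta^2}+1\Big),
& t_H&\ge \frac{C_0\sqrt k}{\Delta^{2}}\log\frac{k}{\pmin\delta},\\
n_{L2}&\ge \frac{C_0\,d\log(k/\delta)}{t_{L2}\,\pmin\,\eps^2},
& t_{L2}&\ge \frac{C_0}{\Delta^{2}}\log\frac{kd}{\pmin\delta\eps}.
\end{align*}
Run the algorithm, leaving unused any tasks beyond the required numbers. With probability at least $1-\delta$, after a relabelling of the output, every $\ell\in[k]$ satisfies
\begin{equation}\label{eq:goal}
\|\wh\w_\ell-\w_\ell\|\le\eps s_\ell,\qquad
|\wh s_\ell^2-s_\ell^2|\le\frac{\eps}{\sqrt d}\,s_\ell^2,\qquad
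|\wh p_\ell-p_\ell|\le\eps\sqrt{\frac{t_{L2}}{d}}\;p_\ell .
\end{equation}
\end{thm}

\begin{remark}[Comparison with the original theorem]
The conclusion is that of Theorem~1 of \citet{KSSKO}. Since $\Delta\le2$, each of the following changes weakens a hypothesis, up to constants.
\begin{itemize}
\item In $n_{L1}$, the factor $\Delta^{-6}$ becomes $\Delta^{-4}$.
\item In $n_H$, the factor $k+\Delta^{-2}$ becomes $k$. The logarithm in $t_H$ no longer contains $\Delta$.
\item In $t_{L2}$, the factor $\Delta^{-4}$ becomes $\Delta^{-2}$. In $n_{L2}$, $\log^2$ becomes $\log$.
\end{itemize}
\end{remark}

\begin{remark}[Two conditions made explicit]
The term $+1$ in $n_H$ asks for $n_H\ge C_0\log(k/\delta)/\pmin$, so that every component has a heavy task. The original statement omits this condition, but the proof of its Lemma~5.2 assumes it. It follows from the printed bound on $n_H$ when $t_H\le\Delta^{-2}(k+\Delta^{-2})$, and it cannot be dropped in general. For instance, take $\Delta=1$, $\pmin=1/k$, $\delta=1/2$, $d=k^3$ and $t_H=d-1$, with $k$ large. The printed bound then allows a single heavy task, from which $k$ clusters cannot be formed.

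Similarly, the original Lemmas~5.2 and~5.3 need task sizes that grow logarithmically with the number of tasks, and the original theorem evaluates these logarithms at the required numbers. This is why we leave surplus tasks unused. The lemmas below display the logarithms for arbitrary numbers of tasks.
\end{remark}

\section{Details of the algorithm and the analyses}\label{sec:details}

For a task $i$ with $t$ examples, put $m:=\lfloor t/2\rfloor$ and form two estimates of $\beta_i$ from disjoint halves:
\[
\av_i:=\frac1m\sum_{j=1}^{m}y_{i,j}\x_{i,j},\qquad
\bv_i:=\frac1m\sum_{j=m+1}^{2m}y_{i,j}\x_{i,j}.
\]

\subsection{Subspace estimation}

From $\Dcal_{L1}$, compute
\[
\wh\M:=\frac1{2n_{L1}}\sum_i\big(\av_i\bv_i^\top+\bv_i\av_i^\top\big).
\]
Let the columns of $\U\in\R^{d\times k}$ be its top $k$ singular vectors.

\begin{lemma}[Subspace]\label{lem:sub}
Suppose that $2\le t_{L1}\le d$ and
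\[
n_{L1}t_{L1}\ge Cd\,\min\{\Delta^{-4}\pmin^{-2},\,\Delta^{-2}\lmin^{-2}\}\,\log^3(n_{L1}d/\delta).
\]
Then, with probability at least $1-3\delta$,
\begin{equation}\label{eq:sub}
\|(\I-\U\U^\top)\w_\ell\|\le\Delta/20\qquad\text{for all }\ell\in[k].
\end{equation}
\end{lemma}

\subsection{Clustering}

For distinct tasks $i,j$ of $\Dcal_H$, compute
\[
H_{i,j}:=(\av_i-\av_j)^\top\U\U^\top(\bv_i-\bv_j).
\]
Run single linkage on these values until $k$ clusters remain. With $S_\ell$ the set of examples in cluster $\ell$, output
\[
\wt\w_\ell:=\frac1{|S_\ell|}\sum_{(\x,y)\in S_\ell}y\,\U\U^\top\x,\qquad
\wt r_\ell^2:=\frac1{|S_\ell|}\sum_{(\x,y)\in S_\ell}(y-\wt\w_\ell^\top\x)^2 .
\]
Algorithm~3 of \citet{KSSKO} takes an input $L$ and uses the median of $H_{i,j}$ over $L$ blocks. The above is the case $L=1$, which turns out to suffice. Remark~\ref{rem:median} covers the logarithmic $L$ of the original analysis.

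\begin{lemma}[Rough models]\label{lem:clu}
Fix $\U$ with orthonormal columns satisfying \eqref{eq:sub}. Suppose that
\[
t_H\ge \frac{C\sqrt k}{\Delta^2}\log\frac{kn_H}{\delta},\qquad
n_H\ge\frac{C\log(k/\delta)}{\pmin}\Big(\frac{k}{t_H\Delta^2}+1\Big).
\]
Then, with probability at least $1-3\delta$, the clusters are the $k$ components and, after relabelling, every $\ell$ satisfies
\begin{equation}\label{eq:rough}
\|\wt\w_\ell-\w_\ell\|\le\frac{\Delta}{10},\qquad
|\wt r_\ell^2-r_\ell^2|\le\frac{\Delta}{100}\,r_\ell^2,
\qquad\text{where } r_\ell^2:=s_\ell^2+\|\wt\w_\ell-\w_\ell\|^2 .
\end{equation}
\end{lemma}

\subsection{Classification}

For a task of $\Dcal_{L2}$, let $R_\ell$ be the average of $(y-\wt\w_\ell^\top\x)^2$ over its examples. Assign the task to the $\ell$ that minimizes the rescaled negative Gaussian log-likelihood
\[
J_\ell:=R_\ell/\wt r_\ell^2+\log\wt r_\ell^2 .
\]
If $\wt r_\ell=0$, use the limiting value, which is $-\infty$ when $R_\ell=0$ and $+\infty$ otherwise.

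Let $\wh p_\ell$ be the fraction of tasks of $\Dcal_{L2}$ assigned to $\ell$, and let $N_\ell$ be their total number of examples. Let $\wh\w_\ell$ be the least-squares fit to these examples, and let $\wh s_\ell^2$ be its residual sum of squares divided by $N_\ell-d$. As in the original proof, the refit uses only $\Dcal_{L2}$.

\begin{lemma}[Final estimates]\label{lem:cla}
Fix estimates satisfying \eqref{eq:rough}. Suppose that
\[
\frac{C}{\Delta^2}\log\frac{kn_{L2}}{\delta}\le t_{L2}\le d,\qquad
n_{L2}\ge\frac{Cd\log(k/\delta)}{t_{L2}\,\pmin\,\eps^2}.
\]
Then, with probability at least $1-4\delta$, every task is assigned to its own component and \eqref{eq:goal} holds.
\end{lemma}

\section{Related Work}\label{sec:related}

\begin{table}[ht]
\centering
\caption{The arguments used in each stage. Both proofs also use the Chernoff bound for component counts and the Hanson--Wright inequality for $\wh s_\ell^2$.}
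\label{tab:compare}
\medskip
\small
\begin{tabular}{p{0.14\textwidth}p{0.44\textwidth}p{0.32\textwidth}}
\toprule
Stage & \citet{KSSKO} & This paper\\
\midrule
Subspace & Five moment and tail estimates, two uses of matrix Bernstein, and a gap-free Wedin theorem with an optimized cutoff & Lemma~\ref{lem:cov}(a) with truncated labels, bounded differences, and $\operatorname{rank}\M\le k$\\[3pt]
Distances & A four-case variance computation and a median of estimates & Lemma~\ref{lem:cov}(b)\\[3pt]
Rough models & Separate bounds for $\wt\w_\ell$ and $\wt r_\ell$, the latter on fresh examples & Lemma~\ref{lem:cov}(b), once for both\\[3pt]
Classification & Separate tail bounds for each score, at accuracy $\Delta^2$ & Lemma~\ref{lem:cov}(b) and identity \eqref{eq:score}\\[3pt]
Least squares & A theorem on random-design regression & Lemma~\ref{lem:cov}(b)\\
\bottomrule
\end{tabular}
\end{table}

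\paragraph{The original analysis.}
The model, the algorithm and the division into three lemmas are due to \citet{KSSKO}. They draw on the spectral clustering of \citet{VW} and on estimators of distances between regression vectors \citep{KV,KVB}. Table~\ref{tab:compare} compares their proof with ours.

\paragraph{Regression from batches.}
The later work we know of changes the algorithm or the model, and does not give a shorter proof of this theorem. \citet{KSKO} use sum-of-squares methods to handle corruptions and smaller heavy tasks under Gaussian design. Their $t_{L2}$ still scales as $\Delta^{-4}$. \citet{CP} carry the three stages, including likelihood classification, over to mixtures of linear dynamical systems with Gaussian noise. \citet{SXY} give an iterative federated method whose heavy tasks have about $k$ examples. \citet{JSKDO} use clipped gradient descent to allow heavy tails, unequal covariances and no separation. Their output is a list of regression vectors, and the size of their heavy tasks grows with $1/\eps$.

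\paragraph{Mixed linear regression.}
With one example per task, \citet{CQW} learn the joint law in polynomial time for Gaussian design and a common noise level, and recover the regression vectors when there is no noise. This does not give the guarantee \eqref{eq:goal}.

\paragraph{Borrowed ideas.}
Lemma~\ref{lem:cov} is the usual net argument for covariance estimation \citep[Section~4.6]{V}. Writing an average over pairs as an average of sums of independent terms is a device of \citet[Section~5]{H}. The linear algebra that ends the proof of Lemma~\ref{lem:sub} is standard. Gap-free bounds of this kind appear in \citet[Lemma~3]{CP}, \citet{SXY} and \citet{JSKDO}, and the last of these already improves the original perturbation lemma. We therefore claim no novelty for the exponent in $n_{L1}$. \citet{JSKDO} also select a model from a list, by a rule of their own, with inverse-square dependence on the accuracy. Our contribution is the reduction of the whole original algorithm to one covariance bound, which also shows that its own likelihood rule attains that dependence.

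\section{Discussion}

The proof isolates the origin of the $\sqrt k$ in the size of the heavy tasks. A half-sample estimate errs by about $t_H^{-1/2}$ in each fixed direction. Its projected error therefore has length about $\sqrt{k/t_H}$, and the inner product of that error with an independent one is about $\sqrt k/t_H$. Clustering succeeds once this is small compared with $\Delta^2$.

We have not optimized the logarithms. Two of the three in $n_{L1}$ come from truncating the labels. We also do not address whether the factor $\pmin^{-2}$ in $n_{L1}$ is necessary.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Apply Lemmas~\ref{lem:sub}, \ref{lem:clu} and~\ref{lem:cla} in turn, with $\delta/10$ in place of $\delta$. The datasets are independent, so each application may condition on the earlier outputs.

It remains to check the logarithms. The numbers of tasks used are at most $C_0$ times fixed powers of $d/(\pmin\Delta\delta)$, $k/(\pmin\delta)$ and $kd/(\pmin\delta\eps)$, respectively. Here we use $\pmin\Delta\le1$ and $t_H\Delta^2\ge1$. All three ratios are at least $2$, so each logarithm in the lemmas is at most $C\log C_0$ times its counterpart in the theorem. The hypotheses of the lemmas therefore hold once $C_0/\log^3C_0$ is large enough. \qed

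\medskip
In each proof below, $n$ and $t$ refer to the dataset in question.

\subsection{Proof of Lemma~\ref{lem:sub}}

Put $\gamma:=\max\{\pmin\Delta^2,\lmin\Delta\}/2400<1$ and $\Lambda:=\log(nd/\delta)\ge\log2$. Since $t/3\le m\le d$, the hypothesis gives $nm\ge Cd\Lambda^3/\gamma^2$ and $n\ge C\Lambda^3/\gamma^2$. We first show that $\|\wh\M-\M\|\le3\gamma$.

Let $\overline\M:=\frac1n\sum_i\beta_i\beta_i^\top$. Its summands are independent, with mean $\M$ and Frobenius norm at most $1$. Hence $\|\overline\M-\M\|_F$ has mean at most $n^{-1/2}$, and changing one $z_i$ changes it by at most $2/n$. By bounded differences, $\|\overline\M-\M\|\le\gamma$ with probability at least $1-\delta$.

Now condition on the components. Truncate the labels by setting
\[
\vv_{i,j}:=y_{i,j}\x_{i,j}\,\mathbf 1\{|y_{i,j}|\le T\},\qquad T:=2K\sqrt\Lambda .
\]
These vectors are independent and have sub-Gaussian norm at most $KT$. Since $\P[|y|>T]\le2e^{-2\Lambda}\le\delta/(nd)$, with probability at least $1-\delta$ no label is truncated. For every unit vector $\uv$, Cauchy--Schwarz gives
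\begin{equation}\label{eq:bias}
|\uv^\top(\beta_i-\E\vv_{i,j})|\le\big(\E[y^2x_{\uv}^2]\;\P[|y|>T]\big)^{1/2}\le C/\sqrt n\le\gamma/3 .
\end{equation}

Let $\oplus$ denote addition modulo $m$, with values in $[m]$. When no label is truncated,
\[
\frac1n\sum_{i}\av_i\bv_i^\top=\frac1m\sum_{r=1}^m\M_r,
\qquad\text{where}\quad
\M_r:=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\vv_{i,j}\,\vv_{i,\,m+(j\oplus r)}^\top .
\]
No example occurs twice in $\M_r$, so its $nm$ terms are independent, and \eqref{eq:bias} gives $\|\E\M_r-\overline\M\|\le2\gamma/3+\gamma^2/9\le\gamma$. Apply Lemma~\ref{lem:cov}(a) to each $\M_r$, with $B=KT$, $\eta=\gamma/B^2$ and failure probability $\delta/m$. This requires $nm\ge C\Lambda^2\gamma^{-2}(d+\log(m/\delta))$, which holds because $\log(m/\delta)\le\Lambda$. So, with probability at least $1-\delta$, all $r$ satisfy $\|\M_r-\E\M_r\|\le\gamma$. Averaging over $r$ and symmetrizing gives $\|\wh\M-\M\|\le3\gamma$, with total failure probability at most $3\delta$.

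Let $\Q:=\I-\U\U^\top$. The norm $\|\Q\wh\M\|$ is the distance from $\wh\M$ to the matrices of rank at most $k$, and $\M$ is such a matrix. Hence $\|\Q\wh\M\|\le3\gamma$ and $\|\Q\M\|\le6\gamma$. We have $p_\ell\w_\ell\w_\ell^\top\preceq\M$ and $\w_\ell=\M\M^{+}\w_\ell$, where $\M^+$ is the pseudoinverse. These two facts give
\[
\|\Q\w_\ell\|^2\le\frac{\|\Q\M\Q\|}{p_\ell}\le\frac{6\gamma}{\pmin}
\qquad\text{and}\qquad
\|\Q\w_\ell\|\le\|\Q\M\|\,\|\M^+\|\le\frac{6\gamma}{\lmin}.
\]
By the choice of $\gamma$, one of these bounds is \eqref{eq:sub}. \qed

\subsection{Proof of Lemma~\ref{lem:clu}}

By the Chernoff bound, with probability at least $1-\delta$ every component has at least $n\pmin/2$ tasks. Condition on such a draw of the components.

\paragraph{Distances.}
Fix tasks $i\ne j$, and put
\[
\al:=\U^\top(\av_i-\av_j),\qquad \al':=\U^\top(\bv_i-\bv_j),\qquad
\mv:=\U^\top(\beta_i-\beta_j),\qquad \eta:=\frac{\Delta}{10k^{1/4}} .
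\]
For a fixed $\vv\in\R^k$, apply Lemma~\ref{lem:cov}(b) to the first half of each of the two tasks, with the space $\operatorname{span}\{y,x_{\U\vv}\}$ and accuracy $\eta/2$. Since $m\ge C\eta^{-2}\log(kn/\delta)$, we get
\[
|\vv^\top(\al-\mv)|\le\eta\|\vv\|\qquad\text{except with probability }\frac{\delta}{(k+2)n^2}.
\]
The same holds for $\al'$. For $\al$, take $\vv$ to be $\mv$ and each of the $k$ coordinate vectors; the latter give $\|\al\|\le\|\mv\|+\eta\sqrt k$. For $\al'$, take $\vv=\al$, which is independent of $\al'$. Then, with probability at least $1-\delta$, all pairs satisfy
\begin{equation}\label{eq:dist}
\big|H_{i,j}-\|\mv\|^2\big|
=\big|\mv^\top(\al-\mv)+\al^\top(\al'-\mv)\big|
\le2\eta\|\mv\|+\eta^2\sqrt k
\le\frac{\Delta\|\mv\|}{5}+\frac{\Delta^2}{100}.
\end{equation}
If $z_i=z_j$, then $\mv=0$ and $H_{i,j}\le\Delta^2/100$. Otherwise $\|\mv\|\ge0.9\Delta$ by \eqref{eq:sub}, and $H_{i,j}\ge0.6\Delta^2$. Single linkage therefore returns the components.

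\paragraph{Rough models.}
Let $S$ be the set of all examples of component $\ell$, so that $|S|\ge Ck\Delta^{-2}\log(k/\delta)$. By Lemma~\ref{lem:cov}(b), except with probability $\delta/k$, the set $S$ is $(\Delta/100)$-accurate on
\[
V:=\operatorname{span}\big(\{y\}\cup\{x_{\uv}:\uv\in\operatorname{range}\U\}\big).
\]
When the clustering is correct, $S=S_\ell$. For every unit $\uv\in\operatorname{range}\U$ we then have
\[
|\uv^\top(\wt\w_\ell-\w_\ell)|=|\ip{y,x_{\uv}}_S-\ip{y,x_{\uv}}|\le\Delta/100 .
\]
Together with \eqref{eq:sub}, this gives $\|\wt\w_\ell-\w_\ell\|\le\Delta/10$. The residual $f:=y-x_{\wt\w_\ell}$ satisfies $\|f\|_S^2=\wt r_\ell^2$ and $\|f\|^2=r_\ell^2$. It depends on the data, but it lies in $V$, and accuracy holds for all forms of $V$ at once. This gives the second half of \eqref{eq:rough}. \qed

\begin{remark}[The median version]\label{rem:median}
Although the theorem does not need it, the lemma also holds when $H_{i,j}$ is the median over $L=\lceil8\log(n^2/\delta)\rceil$ disjoint blocks. Each half-block has $m'\ge C\sqrt k/\Delta^2$ examples. Within a block, $\al$ and $\al'$ are independent, with mean $\mv$ and covariances $\Sigma,\Sigma'\preceq O(1/m')\,\I_k$. Thus
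\[
\operatorname{Var}[\al^\top\al']=\mv^\top(\Sigma+\Sigma')\mv+\operatorname{tr}(\Sigma\Sigma')=O\big(\|\mv\|^2/m'+k/m'^2\big).
\]
By Chebyshev's inequality, each block violates the final bound of \eqref{eq:dist} with probability at most $1/4$. By bounded differences, applied to the fraction of violating blocks, the median does so with probability at most $e^{-L/8}\le\delta/n^2$. The rest of the proof is unchanged.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:cla}}

\paragraph{Classification.}
Let $S$ be the examples of a task from component $h$, and let $\ell\ne h$. Put
\[
f:=y-x_{\wt\w_h},\qquad g:=x_{\wt\w_h-\wt\w_\ell},\qquad \eta:=\Delta/100\le0.02,
\]
so that $R_h=\|f\|_S^2$ and $R_\ell=\|f+g\|_S^2$. By Lemma~\ref{lem:cov}(b) and a union bound, with probability at least $1-\delta$, the set $S$ is $\eta$-accurate on $\operatorname{span}\{f,g\}$ for every task and every $\ell$. From \eqref{eq:rough},
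\[
\|f\|^2=r_h^2\le1.04,\qquad \|g\|\ge0.8\Delta,\qquad |\ip{f,g}|\le\|\w_h-\wt\w_h\|\,\|g\|\le0.1\Delta\|g\| .
\]
Consequently $R_h\le1.2$ and
\[
R_\ell-R_h=\|g\|_S^2+2\ip{f,g}_S\ge\|g\|\big((1-\eta)\|g\|-0.2\Delta-2\eta\|f\|\big)\ge0.4\Delta^2 .
\]
In particular $R_\ell>0$. If $\wt r_h=0$, then $f=0$ and $J_h=-\infty<J_\ell$. If only $\wt r_\ell$ vanishes, then $J_\ell=+\infty>J_h$. Otherwise $R_h>0$, and both scores can be rewritten by the identity
\begin{equation}\label{eq:score}
\frac{R}{r^2}+\log r^2=1+\log R+\varphi\Big(\frac{R}{r^2}\Big),\qquad \varphi(q):=q-1-\log q .
\end{equation}
Since $1-1/q\le\log q\le q-1$, we have $0\le\varphi(q)\le q+1/q-2$. Both $R_h$ and $\wt r_h^2$ lie between $(1-\eta)r_h^2$ and $(1+\eta)r_h^2$, so $\varphi(R_h/\wt r_h^2)\le4\eta^2/(1-\eta^2)\le5\eta^2$. Therefore
\[
J_\ell-J_h\ge\log\frac{R_\ell}{R_h}-5\eta^2\ge\log\Big(1+\frac{\Delta^2}{3}\Big)-5\eta^2\ge\frac{\Delta^2}{7}-\frac{\Delta^2}{2000}>0 .
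\]
Every task is thus assigned correctly. It remains to prove \eqref{eq:goal} for the estimates computed from the true partition of $\Dcal_{L2}$. We do so without conditioning on the event above, and add the failure probabilities.

\paragraph{Weights.}
Apply the Chernoff bound with $\tau=\frac\eps2\sqrt{t/d}\le\frac12$. With probability at least $1-\delta$, all $\ell$ satisfy $|\wh p_\ell-p_\ell|\le\tau p_\ell$. Condition on such a draw of the components. The set $S$ of examples of component $\ell$ then has size $N\ge nt\pmin/2\ge Cd\eps^{-2}\log(k/\delta)\ge2d$.

\paragraph{Regression vectors.}
By Lemma~\ref{lem:cov}(b), except with probability $\delta/k$, the set $S$ is $(\eps/2)$-accurate on the space of all forms. In particular, its design matrix has rank $d$. Let $\vv:=\wh\w_\ell-\w_\ell$. The normal equations give $\ip{s_\ell\xi-x_{\vv},x_{\vv}}_S=0$. Since $\ip{\xi,x_{\vv}}=0$, it follows that
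\[
\Big(1-\frac\eps2\Big)\|\vv\|^2\le\|x_{\vv}\|_S^2=s_\ell\ip{\xi,x_{\vv}}_S\le\frac\eps2\,s_\ell\|\vv\| .
\]
Hence $\|\vv\|\le\eps s_\ell$.

\paragraph{Noise levels.}
Condition on any design matrix of rank $d$, and let $\Pi$ project onto the orthogonal complement of its column space. The noise vector $\boldsymbol\xi\in\R^N$ is independent of the design, and
\[
\wh s_\ell^2=s_\ell^2\;\frac{\boldsymbol\xi^\top\Pi\,\boldsymbol\xi}{N-d}.
\]
By the Hanson--Wright inequality with $\tau=\eps/\sqrt d$, we have $|\wh s_\ell^2-s_\ell^2|\le\eps s_\ell^2/\sqrt d$ except with probability $2\exp(-c\eps^2(N-d)/d)\le\delta/k$. A union bound over $\ell$ brings the total failure probability to at most $4\delta$. \qed

\section{Technical definitions and facts}\label{app:facts}

The sub-Gaussian norm of a random variable is $\|X\|_{\psi_2}:=\inf\{b>0:\E e^{X^2/b^2}\le2\}$. If it is at most $b$, then $\P[|X|>u]\le2e^{-u^2/b^2}$ and $\E X^4\le2b^4$. The sub-Gaussian norm of a random vector is the supremum of the norms of its inner products with unit vectors.

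\begin{fact}[Scalar tail bounds]\label{fact:tails}
Let $\tau\in(0,1]$.
\begin{enumerate}
\item \emph{Bernstein} \citep[Lemma~2.7.7, Exercise~2.7.10 and Corollary~2.8.3]{V}. If $(X_j,Y_j)$, $j\in[N]$, are independent pairs of random variables with sub-Gaussian norms at most $B$, then
\[
\P\Big[\Big|\frac1N\sum_j\big(X_jY_j-\E[X_jY_j]\big)\Big|\ge\tau B^2\Big]\le2e^{-c\tau^2N}.
\]
\item \emph{Chernoff} \citep[Corollary~4.6]{MU}. If $X$ is binomial with mean $\mu$, then $\P[|X-\mu|\ge\tau\mu]\le2e^{-\tau^2\mu/3}$.
\item \emph{Bounded differences} \citep[Theorem~2.9.1]{V}. Let $F$ be a function of $n$ independent variables that changes by at most $b$ when one variable is changed. Then $\P[F\ge\E F+\tau]\le e^{-2\tau^2/(nb^2)}$.
\item \emph{Hanson--Wright} \citep[Theorem~6.2.1]{V}. Let $\boldsymbol\xi$ have independent coordinates with mean $0$, variance $1$ and sub-Gaussian norm at most $K$. If $\Pi$ is a fixed orthogonal projection of rank $r$, then $\P[|\boldsymbol\xi^\top\Pi\boldsymbol\xi-r|\ge\tau r]\le2e^{-c\tau^2r}$.
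\end{enumerate}
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
(a) Let $\mathbf E$ be the matrix to be bounded. The unit sphere of $\R^D$ has a $\frac14$-net with at most $9^D$ points \citep[Corollary~4.2.13]{V}. Rounding the top singular vectors of $\mathbf E$ to the net shows that $\|\mathbf E\|\le2\max|\uv^\top\mathbf E\vv|$, where $\uv,\vv$ range over the net. By Bernstein's inequality with $\tau=\eta/2$ and a union bound,
\[
\P[\|\mathbf E\|>\eta B^2]\le2\cdot81^D\,e^{-c\eta^2N}\le\delta .
\]
(b) Let $\av_j=\bv_j$ list the values, on example $j$, of an orthonormal basis of the space. This vector has second moment $\I$ and sub-Gaussian norm at most $\sqrt2K$. Apply (a) with $\eta/(2K^2)$ in place of $\eta$.
\end{proof}

\end{document}
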